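\documentclass[11pt]{article}
\usepackage[paper=letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\auc}{AUC}
\DeclareMathOperator{\Var}{Var}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\naive}{na\"ive Bayes}

\title{Near-Optimal Feature Cross Search\\ via Representative Families and Local Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feature cross search asks for $k$ out of $n$ categorical features whose Cartesian product supports a linear model of the largest normalized area under the curve (AUC). Chen, Esfandiari, Fu, Mirrokni and Yu gave a $(1-1/e)$-approximation under the \naive\ assumption. Without that assumption, they derived almost polynomial hardness from the exponential time hypothesis. We improve both results.

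For the general problem, we show that an $n^{-c}$-approximation is NP-hard for every constant $c$, even with binary features. Under the \naive\ assumption, we give a deterministic $(1-\eps)$-approximation that takes time $2^{\tilde O(1/\sqrt\eps)}N^{O(1)}$ on inputs of length $N$. For fixed $\eps$, the same ratio can be reached with polynomially many AUC evaluations and under any matroid constraint. We also prove that the \naive\ case is NP-hard, and that lowering the exponent $1/2$ in our running time would solve 3SAT with $M$ clauses in time $2^{M^{1-\Omega(1)}}$. The algorithm selects weak features by local search and strong features from a small representative family. Both parts are analyzed through a formula that writes the AUC as a Cauchy average of a product with one factor per feature.
\end{abstract}

\section{Introduction}
A linear model gives one weight to each value of each categorical feature, so it cannot express interactions between features. The usual remedy is to \emph{cross} several features, that is, to treat the tuple of their values as one new feature. The vocabulary of a cross grows exponentially with the number of its members. One therefore has to choose a few features that are informative together.

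Chen, Esfandiari, Fu, Mirrokni and Yu~\cite{CEFMY} formalized this choice as maximizing the normalized AUC of a cross of at most $k$ out of $n$ features. They showed that the exponential time hypothesis (ETH) excludes a ratio of $n^{-1/\mathrm{poly}(\log\log n)}$. Their main algorithmic theorem says that the objective is monotone and submodular when the features are independent given the label. The greedy algorithm then has ratio $1-1/e$~\cite{NWF}. To our knowledge, no better ratio has been published, and the conditionally independent case was not known to be NP-hard.

For submodular functions in general, and already for coverage functions, $1-1/e$ is optimal unless $\mathsf P=\mathsf{NP}$~\cite{Feige}. We show that feature cross search avoids this barrier: under the \naive\ assumption it has an efficient polynomial-time approximation scheme. A reduction from 3SAT accounts for the way the running time depends on the accuracy. Without the assumption, we show that even polynomial ratios are NP-hard.

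Section~\ref{sec:results} states the results and outlines the method, and Section~\ref{sec:prelim} lists the tools we quote. Section~\ref{sec:hard} treats hardness. Section~\ref{sec:auc} derives the formula for the AUC, and Section~\ref{sec:scheme} builds the approximation schemes on it. Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss related work and open questions. The longer proofs are in the appendices.

\subsection{Problem Statement and Our Contributions}\label{sec:results}
Let $U$ be a set of $n$ features. Feature $a$ is a random variable $X_a$ with values in a finite vocabulary $V_a$, and $C\in\{0,1\}$ is the label. For $A\subseteq U$, let $P_i^A$ be the law of $X_A=(X_a)_{a\in A}$ given $C=i$. We write $P_i^a$ when $A=\{a\}$.

\begin{definition}[Maximum AUC]
Let $X^+\sim P_1^A$ and $X^-\sim P_0^A$ be independent. The maximum AUC of $A$ is
\[
\auc^*(A)=\max_{s}\Bigl(\Pr[s(X^+)>s(X^-)]+\tfrac12\Pr[s(X^+)=s(X^-)]\Bigr),
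\]
where $s$ ranges over real functions on $\prod_{a\in A}V_a$. The normalized AUC is $F(A)=2\auc^*(A)-1$.
\end{definition}

By \cite[Observation 1]{CEFMY}, $F$ is a total variation distance:
\begin{equation}\label{eq:tv}
F(A)=d_{TV}(Q_+^A,Q_-^A),\qquad Q_+^A=P_1^A\times P_0^A,\quad Q_-^A=P_0^A\times P_1^A .
\end{equation}
Given $1\le k\le n$, call $A$ \emph{feasible} if $|A|\le k$, and let $\OPT$ be the largest value of $F$ on a feasible set. An $\alpha$-approximation is a feasible set $A$ with $F(A)\ge\alpha\,\OPT$.

Our first result concerns the general problem. Here the input is a data table, and the distribution is that of a uniformly random row.

\begin{theorem}\label{thm:general}
There is $c_0>0$ such that the following holds for every constant $c>0$. Given $k$ and a table with $n$ binary features and $N$ entries, it is NP-hard to distinguish $\OPT=1$ from $\OPT\le\min\{n^{-c},N^{-c_0}\}$.
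\end{theorem}

Compared with \cite[Theorem 2]{CEFMY}, the gap is polynomial instead of almost polynomial, and $\mathsf P\ne\mathsf{NP}$ replaces ETH. The second change matters because a refutation of ETH has recently been announced~\cite{ETHfalse}; see also~\cite{SH}. None of our results assumes ETH or its negation.

The remaining results concern conditionally independent features.

\begin{assumption}[Na\"ive Bayes]\label{asm:nb}
For $i=0,1$, the law $P_i^U$ is the product of the laws $P_i^a$, $a\in U$.
\end{assumption}

An instance now consists of $k$ and the rational numbers $P_i^a(x)$, and $N$ denotes its bit length. The following is our main theorem.

\begin{theorem}\label{thm:main}
Under the \naive\ assumption, for every $\eps\in(0,1/2]$, a $(1-\eps)$-approximation for feature cross search can be computed deterministically in time
\[
2^{O(\eps^{-1/2}\log^{5/2}(1/\eps))}\,N^{O(1)} .
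\]
The implied constants are absolute.
\end{theorem}

The error is relative, even when $\OPT$ is exponentially small, and the time bound includes the cost of estimating the AUC. The greedy algorithm of~\cite{CEFMY} sees the instance only through values of $\auc^*$. Its ratio can be improved in that model too, and for more general constraints.

\begin{theorem}\label{thm:oracle}
Let the feasible sets be the independent sets of a matroid on $U$. Under the \naive\ assumption, for every $\eps\in(0,1/2]$, a $(1-\eps)$-approximation can be found with $n^{O(\eps^{-2}\log^3(1/\eps))}$ evaluations of $\auc^*$ and independence queries.
\end{theorem}

The next theorem limits further improvement of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:lower}
Under the \naive\ assumption, feature cross search is NP-hard, even with vocabularies of bounded size. It has no fully polynomial-time approximation scheme unless $\mathsf P=\mathsf{NP}$. If it has a scheme with running time $2^{O(\eps^{-c})}N^{O(1)}$ for a constant $0<c<1/2$, then 3SAT with $M$ clauses can be solved in time $2^{M^{2c}\log^{O(1)}M}$.
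\end{theorem}

The proof of Theorem~\ref{thm:main} has four steps.

First, we write $1-F(A)=\int\prod_{a\in A}g_a\,d\mu$, where $0\le g_a\le1$ and $\mu$ is the Cauchy distribution. It follows that the gain from adding a set $A$ to a set $B$ is the inner product of two monotone functions of one variable, one determined by $A$ and the other by $B$.

Second, we call a feature \emph{heavy} if its own value is at least about $\eps\,\OPT$, and \emph{light} otherwise. A majority vote shows that some near-optimal solution has only $\tilde O(\eps^{-2})$ heavy features.

Third, we fix the heavy features and choose the light ones by single swaps. For general submodular functions a local optimum is only a $1/2$-approximation~\cite{NWF}. For light features the product above is close to an exponential, and convexity makes every local optimum nearly optimal. These three steps prove Theorem~\ref{thm:oracle}.

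Fourth, we avoid enumerating all sets of heavy features. We round \emph{both} monotone functions to relative precision $\delta$ and keep one best set for each pair of roundings. The two rounding errors multiply, so the loss is a $\delta^2$ fraction of the gain, while only $2^{\tilde O(1/\delta)}$ sets are kept. This is the source of the square root. Submodularity lets us repeat the pruning along a binary tree at a cost proportional to its depth.

\section{Preliminaries}\label{sec:prelim}
We write $[m]=\{1,\dots,m\}$ and $\log=\log_2$. For disjoint sets, $F(A\mid B)=F(A\cup B)-F(B)$. The function $F$ is monotone if these gains are nonnegative, and submodular if they do not increase as $B$ grows.

\subsection{Total Variation and Matroids}
\begin{lemma}[Feng, Liu and Liu {\cite[Theorem 1]{FLL}}]\label{lem:fll}
Given the rational marginals of two finite product distributions $P,Q$ and $\zeta\in(0,1)$, a deterministic algorithm returns a number in $[(1-\zeta)d_{TV}(P,Q),\,d_{TV}(P,Q)]$ in time polynomial in the input length and $1/\zeta$.
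\end{lemma}

By \eqref{eq:tv}, this algorithm estimates $F(A)$ under Assumption~\ref{asm:nb}.

\begin{lemma}[Brualdi \cite{Brualdi}]\label{lem:exchange}
For bases $L,L^*$ of a matroid, there is a bijection $\pi:L\setminus L^*\to L^*\setminus L$ such that $L-a+\pi(a)$ is a basis for every $a\in L\setminus L^*$.
\end{lemma}

\subsection{Gap Problems and Expanders}
We use Dinur's quasi-linear PCP theorem, followed by the standard linear-size reduction to bounded occurrences.

\begin{lemma}[\cite{Dinur,PY}]\label{lem:pcp}
There are constants $b_0$ and $\gamma_0>0$ and a polynomial-time map from 3-CNF formulas with $M$ clauses to 3-CNF formulas with at most $M\log^{O(1)}M$ clauses, in which each variable occurs at most $b_0$ times. Satisfiable formulas are mapped to satisfiable formulas. If the input is unsatisfiable, every assignment violates at least a $\gamma_0$ fraction of the output clauses.
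\end{lemma}

We also use explicit expanders and the hitting property of their random walks.

\begin{lemma}[\cite{AFWZ,HLW}]\label{lem:walk}
There is a constant $d_0$ such that, for every $m$, one can construct in time $m^{O(1)}$ a $d_0$-regular multigraph on $[m]$ with the following property. If $S\subseteq[m]$ and $|S|\le(1-\gamma)m$, then a random walk $e_1,\dots,e_T$ with uniform start stays in $S$ with probability at most $(1-\gamma/2)^{T-1}$.
\end{lemma}

\section{Hardness Results}\label{sec:hard}
Both reductions start from a gap version of exact cover. Statements of this kind are standard; compare~\cite{Feige}. We include a proof because we need the bound on $m$.

\begin{lemma}[Proof in Appendix~\ref{app:cover}]\label{lem:cover}
There are an integer $r$, a rational $\gamma\in(0,1)$, and a polynomial-time map that takes a 3-CNF formula with $M$ clauses to an integer $k$ and sets $S_1,\dots,S_n\subseteq[m]$ of size at most $r$. Here $m\le M\log^{O(1)}M$, $k\le m$ and $k\le n\le7m$. If the formula is satisfiable, some $k$ of the sets partition $[m]$. Otherwise, any $k$ or fewer of the sets leave at least $\gamma m$ elements uncovered.
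\end{lemma}

For the general problem, we split the label into random shares and place them along an expander walk. Missing a single share then hides the label. The use of walks to amplify a gap follows Alon, Feige, Wigderson and Zuckerman~\cite{AFWZ}.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Take the sets of Lemma~\ref{lem:cover} and the graph of Lemma~\ref{lem:walk}. The table has one row for each walk $e_1,\dots,e_T$, counted with multiplicity, and each $b\in\{0,1\}^T$. In that row,
\[
C=\bigoplus_{i=1}^T b_i,\qquad X_a=\bigoplus_{i:\,e_i\in S_a}b_i\quad(a\in[n]).
\]
The label is uniform and independent of the walk.

\textbf{Case 1: the formula is satisfiable.} Let $A$ index $k$ sets that partition $[m]$. Then $C=\bigoplus_{a\in A}X_a$, so $F(A)=1$.

\textbf{Case 2: the formula is unsatisfiable.} Let $|A|\le k$. Fix a walk in which some $e_i$ lies outside $\bigcup_{a\in A}S_a$. Flipping $b_i$ changes $C$ and preserves $X_A$. Given this walk, $X_A$ therefore has the same law under both labels. Lemma~\ref{lem:walk} yields $d_{TV}(P_1^A,P_0^A)\le(1-\gamma/2)^{T-1}$. By \eqref{eq:tv} and the triangle inequality,
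\[
F(A)\le2(1-\gamma/2)^{T-1}\le4e^{-\gamma T/2}.
\]

Choose $T=\lceil\max\{6/\gamma,\ \log(8m^2),\ (4c/\gamma)\ln n\}\rceil=O(\log m)$. The table has $N\le8m^2(2d_0)^T\le(4d_0)^T$ entries, which is polynomial in $m$. In Case 2 we have $\OPT\le e^{-\gamma T/4}$. This is at most $n^{-c}$, and it is at most $N^{-c_0}$ for $c_0=\gamma/(4\ln(4d_0))$.
\end{proof}

For conditionally independent features, the same set system gives a gap of order $m^{-2}$.

\begin{proposition}[Proof in Appendix~\ref{app:lower}]\label{prop:gap}
From a 3-CNF formula with $M$ clauses one can compute, in polynomial time, a \naive\ instance with vocabularies of bounded size and rationals $\theta$ and $\Delta\ge1/(M^2\log^{O(1)}M)$ with the following property. If the formula is satisfiable, then $\OPT\ge\theta+\Delta$. Otherwise, $\OPT\le\theta-\Delta$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
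Compute a $(1-\Delta/2)$-approximation for this instance, and estimate its value by Lemma~\ref{lem:fll} with $\zeta=\Delta/2$. Since $F\le1$, the estimate is at least $\theta$ exactly when the formula is satisfiable. All three claims follow, because $N=M^{O(1)}$ and $1/\Delta\le M^2\log^{O(1)}M$.
\end{proof}

\section{Reformulating Maximum AUC}\label{sec:auc}
From now on Assumption~\ref{asm:nb} is in force. Let $d\mu(t)=dt/(\pi(1+t^2))$ be the Cauchy distribution, so that $\int e^{\mathrm itz}\,d\mu(t)=e^{-|z|}$. The Hellinger transform of two distributions on a finite set is
\[
\Phi_{P,Q}(t)=\sum_{\omega:\,P(\omega)Q(\omega)>0}\sqrt{P(\omega)Q(\omega)}\;e^{\mathrm itz(\omega)},
\qquad z(\omega)=\frac12\ln\frac{P(\omega)}{Q(\omega)} .
\]
It has modulus at most $1$ by Cauchy--Schwarz. Put
\[
g_a=|\Phi_{P_1^a,P_0^a}|^2\in[0,1],\qquad g_A=\prod_{a\in A}g_a .
\]
For $d=\tanh z\in[0,1)$, let $u_d(t)=1-\cos(tz)/\cosh z$, and let $u_1=1$. Thus $0\le u_d\le2$. Finally, define
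\[
D_A=\frac{|Q_+^A(\omega)-Q_-^A(\omega)|}{Q_+^A(\omega)+Q_-^A(\omega)}\quad\text{for }\omega\sim\frac{Q_+^A+Q_-^A}2,
\qquad f_A(s)=\Pr[D_A>s].
\]

\begin{lemma}\label{lem:kernel}
For $d,d'\in[0,1]$ and $t\in\R$, we have $\int u_du_{d'}\,d\mu=\min\{d,d'\}$ and $u_d(t)\le(1+|t|)d$. In particular, $\int u_d\,d\mu=d$.
\end{lemma}
\begin{proof}
For $d=\tanh z$ we have $\int(1-u_d)\,d\mu=e^{-z}/\cosh z=1-d$. This gives the identity when $d$ or $d'$ equals $1$. For $z\ge z'\ge0$,
\[
\int\cos(tz)\cos(tz')\,d\mu=\tfrac12\bigl(e^{-z-z'}+e^{-z+z'}\bigr)=e^{-z}\cosh z' .
\]
So $\int(1-u_d)(1-u_{d'})\,d\mu=1-d$ for $d\ge d'$, and expanding gives $\int u_du_{d'}\,d\mu=d'$. The inequality is trivial for $d=1$. Otherwise it follows from $\cosh z-1\le\sinh z$ and $1-\cos(tz)\le|t|z\le|t|\sinh z$.
\end{proof}

\begin{proposition}\label{prop:formula}
Let $A,B\subseteq U$ be disjoint, let $t\in\R$ and $s\in[0,1]$, and let $R_{\pm s}$ be the Bernoulli law with mean $(1\pm s)/2$. Then
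\begin{align}
F(A)&=\int(1-g_A)\,d\mu=\E D_A,\label{eq:product}\\
1-g_A(t)&\le(1+|t|)F(A),\label{eq:pointwise}\\
F(A\mid B)&=\int_0^\infty f_A(x)\bigl(1-f_B(x)\bigr)\,dx,\label{eq:gain}\\
\E\max\{D_A,s\}&=d_{TV}(Q_+^A\times R_s,\;Q_-^A\times R_{-s}).\label{eq:probe}
\end{align}
\end{proposition}
\begin{proof}
On the common support, $\min\{P(\omega),Q(\omega)\}=\sqrt{P(\omega)Q(\omega)}\,e^{-|z(\omega)|}$. Summing gives
\begin{equation}\label{eq:cauchy}
d_{TV}(P,Q)=1-\int\Phi_{P,Q}\,d\mu .
\end{equation}
The transform is multiplicative over products, and $\Phi_{Q,P}=\overline{\Phi_{P,Q}}$. Hence $\Phi_{Q_+^A,Q_-^A}=g_A$. This function is real, so we may replace $e^{\mathrm itz}$ by $\cos(tz)$ in its definition. On the common support, $\sqrt{Q_+^AQ_-^A}=(Q_+^A+Q_-^A)/(2\cosh z)$, and outside it $D_A=1$. Therefore
\[
1-g_A(t)=\E\,u_{D_A}(t).
\]
Now \eqref{eq:product} and \eqref{eq:pointwise} follow from \eqref{eq:cauchy} and Lemma~\ref{lem:kernel}. Taking $D_A$ and $D_B$ independent, the same lemma gives
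\[
F(A\mid B)=\int(1-g_A)g_B\,d\mu=\E D_A-\E\min\{D_A,D_B\},
\]
which is \eqref{eq:gain}. Lastly, $\Phi_{R_s,R_{-s}}=1-u_s$. The right side of \eqref{eq:probe} is thus $1-\int g_A(1-u_s)\,d\mu=\E[D_A+s-\min\{D_A,s\}]$.
\end{proof}

The formula $F(A\mid B)=\int(1-g_A)g_B\,d\mu$ recovers the theorem of~\cite{CEFMY} that $F$ is monotone and submodular. The ingredients of the proposition have appeared before. The proof in~\cite{CEFMY} ends with a Fourier transform that is the Cauchy density times two factors of the form $u_d$. Identity \eqref{eq:cauchy} is the known spectral representation of the intersection kernel~\cite{VZ}, and it is the Fourier form of Kontorovich's convolution encoding~\cite{Kont}. The law of $D_A$ is the $|D|$-distribution of a symmetric channel~\cite{RU}.

\section{The Approximation Schemes}\label{sec:scheme}
Sections~\ref{sec:split} and~\ref{sec:light} apply to any matroid, with $k$ its rank. We prove a ratio of $1-O(\eps)$, which suffices after rescaling $\eps$. Assume that $\eps\le1/8$ is a power of $1/2$, and set
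\[
\eta=\frac{\eps}{\log(1/\eps)},\qquad h=\text{the least odd integer}\ge\frac{2\ln(2/\eps)}{\eta^2}.
\]
Thus $h=O(\eps^{-2}\log^3(1/\eps))$. Until Section~\ref{sec:together}, we assume that we know a number $\sigma$ with
\begin{equation}\label{eq:sigma}
0<\OPT\le\sigma\le\min\{1,2\,\OPT\}.
\end{equation}

\subsection{Heavy and Light Features}\label{sec:split}
Call a feature $a$ \emph{heavy} if $F(\{a\})\ge\eta\sigma$, and \emph{light} otherwise. Values of single features can be computed exactly from \eqref{eq:tv} in polynomial time.

\begin{lemma}\label{lem:few}
There are a set $H^*$ of at most $h$ heavy features and a set $L^*$ of light features such that $H^*\cup L^*$ is feasible and $F(H^*\cup L^*)\ge\OPT-\eps\sigma$.
\end{lemma}
\begin{proof}
If an optimal set has at most $h$ heavy features, take that set. Otherwise let $H^*$ consist of $h$ of its heavy features, and let $L^*=\emptyset$.

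For $a\in H^*$, consider the likelihood ratio test between $Q_+^{\{a\}}$ and $Q_-^{\{a\}}$, with ties broken by a fair coin. Swapping the two coordinates exchanges the hypotheses. Hence the test is correct with probability $(1+F(\{a\}))/2$ under each of them. Add independent noise to lower this probability to $(1+\eta\sigma)/2$, and take the majority of the $h$ tests. This shows that $F(H^*)\ge\psi(\eta\sigma)$, where
\[
\psi(d)=2\Pr\bigl[\mathrm{Bin}(h,\tfrac{1+d}2)>h/2\bigr]-1 .
\]
We have $\psi(0)=0$, and $\psi'(d)$ is a positive multiple of $(1-d^2)^{(h-1)/2}$. So $\psi$ is concave on $[0,1]$. With Hoeffding's inequality,
\[
\psi(\eta\sigma)\ge\sigma\psi(\eta)\ge\sigma\bigl(1-2e^{-h\eta^2/2}\bigr)\ge(1-\eps)\sigma\ge\OPT-\eps\sigma.\qedhere
\]
\end{proof}

\subsection{Local Search on Light Features}\label{sec:light}
Fix a feasible set $H$ of heavy features. The sets $L$ of light features for which $H\cup L$ is feasible form a matroid $\mathcal M_H$. The next lemma bounds the difference in value between two of its bases by the gains of single swaps.

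\begin{lemma}[Proof in Appendix~\ref{app:swap}]\label{lem:swap}
Let $L,L^*$ be bases of $\mathcal M_H$, and let $\pi$ be as in Lemma~\ref{lem:exchange}. Then
\[
F(H\cup L^*)-F(H\cup L)\le\sum_{a\in L\setminus L^*}\bigl[F(H\cup(L-a+\pi(a)))-F(H\cup L)\bigr]+8\eps\sigma .
\]
\end{lemma}

\begin{proposition}\label{prop:light}
With $O(n^2k/\eps)$ independence queries and estimates of $F$ of relative error $\eps/(4k)$, one can find a basis $L$ of $\mathcal M_H$ such that $F(H\cup L)\ge F(H\cup L^*)-10\eps\sigma$ for every independent set $L^*$ of $\mathcal M_H$.
\end{proposition}
\begin{proof}
Start from any basis. While some single swap gives a basis and raises the estimate of $F(H\cup L)$ by more than $\eps\sigma/k$, perform it. Every estimate has additive error at most $\eps\sigma/(4k)$. Each swap thus gains at least $\eps\sigma/(2k)$, so there are at most $2k/\eps$ swaps. At the end, no swap gains more than $2\eps\sigma/k$. By monotonicity we may assume that $L^*$ is a basis. The sum in Lemma~\ref{lem:swap} has at most $k$ terms, and the claim follows.
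\end{proof}

\subsection{Representative Families of Heavy Features}
We return to the constraint $|A|\le k$. The following lemma shrinks a family of partial solutions without knowing how they will be completed.

\begin{lemma}[Pruning, proof in Appendix~\ref{app:prune}]\label{lem:prune}
Let $1/\delta\ge1$ and $K\ge2$ be integers. There is $\Xi=2^{O(\delta^{-1}\log^2K)}$ with the following property. Given a family $\cA$ of feasible sets, one can compute in time $(|\cA|\,\Xi\,N)^{O(1)}$ a subfamily $\cA'$ of at most $\Xi$ sets. For every $A\in\cA$ and every feasible $B$ disjoint from all members of $\cA$, some $A'\in\cA'$ satisfies
\[
F(A'\mid B)\ge(1-\delta^2)F(A\mid B)-17\sigma/K .
\]
\end{lemma}

The main loss is proportional to the gain $F(A\mid B)$ and not to $\OPT$. This is what allows us to apply the lemma to many parts of one solution.

\begin{proposition}\label{prop:heavy}
In time $2^{O(\eps^{-1/2}\log^{5/2}(1/\eps))}N^{O(1)}$ one can list a family $\cH$ of feasible sets of heavy features with the following property. For $H^*$ and $L^*$ as in Lemma~\ref{lem:few}, some $H\in\cH$ has $|H|=|H^*|$ and $F(H\cup L^*)\ge F(H^*\cup L^*)-2\eps\sigma$.
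\end{proposition}
\begin{proof}
Let $K=17h/\eps$ and $1/\delta=\bigl\lceil\sqrt{\lceil\log h\rceil/\eps}\,\bigr\rceil$. Then $\log\Xi=O(\eps^{-1/2}\log^{5/2}(1/\eps))$. Order the heavy features arbitrarily. For each interval $I$ in this order and each $1\le j\le\min\{h,k,|I|\}$, we build a family $\cR(I,j)$ of $j$-element subsets of $I$.

The family $\cR(I,1)$ consists of all singletons. For $j\ge2$, put $j_1=\lfloor j/2\rfloor$ and $j_2=\lceil j/2\rceil$. For every split of $I$ into a prefix $I_1$ and a suffix $I_2$ with $|I_1|\ge j_1$ and $|I_2|\ge j_2$, form all unions of a member of $\cR(I_1,j_1)$ with a member of $\cR(I_2,j_2)$. Apply Lemma~\ref{lem:prune} to the collection of all these unions, and call the result $\cR(I,j)$. There are at most $n^3$ families, each pruned from at most $n(n+\Xi)^2$ sets. This gives the time bound.

We claim that for every $A\subseteq I$ with $|A|=j$ and every $B\subseteq U\setminus I$ with $|B|\le k-j$, some $A'\in\cR(I,j)$ satisfies
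\begin{equation}\label{eq:induction}
F(A'\mid B)\ge\bigl(1-\lceil\log j\rceil\delta^2\bigr)F(A\mid B)-17(j-1)\sigma/K .
\end{equation}
For $j=1$, take $A'=A$. For $j\ge2$, choose the split so that $A_1=A\cap I_1$ and $A_2=A\cap I_2$ have sizes $j_1$ and $j_2$. Put $\rho=(\lceil\log j\rceil-1)\delta^2$, and note that $\lceil\log j_1\rceil\le\lceil\log j_2\rceil=\lceil\log j\rceil-1$. By induction, first replace $A_1$ by some $A_1'\in\cR(I_1,j_1)$, given $B\cup A_2$. Then replace $A_2$ by some $A_2'\in\cR(I_2,j_2)$, given $B\cup A_1'$. The two replacements together lower the value by at most
\[
\rho F(A_1\mid B\cup A_2)+\rho F(A_2\mid B\cup A_1')+17(j-2)\sigma/K .
\]
By submodularity,
\[
F(A_1\mid B\cup A_2)+F(A_2\mid B\cup A_1')\le F(A_1\mid B\cup A_2)+F(A_2\mid B)=F(A\mid B).
\]
Hence $F(A_1'\cup A_2'\mid B)\ge(1-\rho)F(A\mid B)-17(j-2)\sigma/K$. Applying Lemma~\ref{lem:prune} to $A_1'\cup A_2'$ proves \eqref{eq:induction}.

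Let $\cH$ consist of $\emptyset$ and the members of all $\cR(I,j)$, where $I$ is the set of all heavy features. If $H^*\ne\emptyset$, use \eqref{eq:induction} with $A=H^*$ and $B=L^*$. Each of its two loss terms is at most $\eps\sigma$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:oracle}}\label{sec:together}
We first find $\sigma$. Let $\sigma_0$ be the largest value of a feasible set of size at most one. By submodularity, $\sigma_0\le\OPT\le k\sigma_0$. If $\sigma_0=0$, return $\emptyset$. Otherwise, one of the numbers $\min\{1,2^i\sigma_0\}$ with $0\le i\le\lceil\log k\rceil$ satisfies \eqref{eq:sigma}, and we try them all. We stop each local search after $2k/\eps$ swaps. The time bounds and the feasibility of all candidates then hold for wrong guesses too.

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Run Proposition~\ref{prop:light} for every feasible set $H$ of at most $h$ heavy features, and return the best set $H\cup L$ found. This takes $(n+1)^h(n/\eps)^{O(1)}$ queries. By Lemma~\ref{lem:few}, the run with $H=H^*$ has value at least $\OPT-11\eps\sigma\ge(1-22\eps)\OPT$.
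\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Proposition~\ref{prop:light} for every $H\in\cH$, with estimates from Lemma~\ref{lem:fll}. By Lemma~\ref{lem:few} and Propositions~\ref{prop:heavy} and~\ref{prop:light}, some candidate has value at least $\OPT-13\eps\sigma\ge(1-26\eps)\OPT$. Estimate all candidates with relative error $\eps$, and return one with the largest estimate. Its value is at least $(1-27\eps)\OPT$. The running time is the bound of Proposition~\ref{prop:heavy} times $(N/\eps)^{O(1)}$.
\end{proof}

\section{Other Related Works}\label{sec:related}
The closest algorithmic work outside feature engineering concerns the selection of independent random variables. Li and Deshpande~\cite{LD} and Li and Yuan~\cite{LY} gave additive approximation schemes for the expected utility of a sum, using exponential sums and Poisson approximation respectively. The heavy--light split and the replacement of a product by an exponential are familiar from that line of work. An additive guarantee is not enough for the normalized AUC, since $\OPT$ can be arbitrarily small.

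Choosing $k$ variables to maximize their expected maximum has efficient approximation schemes due to Mehta, Nadav, Psomas and Rubinstein~\cite{MNPR} and to Segev and Singla~\cite{SS}. Formula \eqref{eq:gain} says that $F(A\cup B)=\E\max\{D_A,D_B\}$ for independent $D_A$ and $D_B$. In general, however, $D_{A\cup B}$ is not distributed as this maximum, so those schemes do not apply directly. Our pruning combines two known ideas: representative families in dynamic programming~\cite{FLPS}, and the use of a $\sqrt\eps$-net to approximate a convex body within $\eps$~\cite{Dudley}.

On the hardness side, Bhattacharyya, Gadekar, Ghoshal and Saket~\cite{BGGS} proved W[1]-hardness of finding a $k$-junta that correlates with data labeled by a $k$-sparse parity. The instances in Theorem~\ref{thm:general} have the same form, with $k$ part of the input. Splitting the label into XOR shares already occurs, with two shares, in~\cite{CEFMY}. Hirahara~\cite{Hirahara} used general secret sharing to prove NP-hardness of learning problems.

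\section{Conclusion}\label{sec:conclusion}
Feature cross search is NP-hard to approximate within any polynomial in the number of features. Under the \naive\ assumption it remains NP-hard, but the ratio $1-\eps$ is attainable in time $2^{\tilde O(1/\sqrt\eps)}N^{O(1)}$. The exponent $1/2$ is optimal in the conditional sense of Theorem~\ref{thm:lower}, and we have not determined the logarithmic factors. We also leave open whether the running time of Theorem~\ref{thm:main} extends to matroids, and whether the \naive\ case is NP-hard for binary features.

\begin{thebibliography}{99}
\bibitem{AFWZ} N.~Alon, U.~Feige, A.~Wigderson, and D.~Zuckerman. Derandomized graph products. \emph{Computational Complexity}, 5:60--75, 1995.
\bibitem{BGGS} A.~Bhattacharyya, A.~Gadekar, S.~Ghoshal, and R.~Saket. On the hardness of learning sparse parities. In \emph{ESA}, 2016.
\bibitem{Brualdi} R.~A. Brualdi. Comments on bases in dependence structures. \emph{Bulletin of the Australian Mathematical Society}, 1:161--167, 1969.
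\bibitem{CEFMY} L.~Chen, H.~Esfandiari, G.~Fu, V.~S. Mirrokni, and Q.~Yu. Feature cross search via submodular optimization. In \emph{ESA}, pages 31:1--31:16, 2021. Numbering follows arXiv:2107.02139.
\bibitem{Dinur} I.~Dinur. The PCP theorem by gap amplification. \emph{Journal of the ACM}, 54(3), 2007.
\bibitem{Dudley} R.~M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{Journal of Approximation Theory}, 10:227--236, 1974.
\bibitem{Feige} U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{Journal of the ACM}, 45(4):634--652, 1998.
\bibitem{FLL} W.~Feng, L.~Liu, and T.~Liu. On deterministically approximating total variation distance. In \emph{SODA}, pages 1766--1791, 2024. arXiv:2309.14696.
\bibitem{FLPS} F.~V. Fomin, D.~Lokshtanov, F.~Panolan, and S.~Saurabh. Efficient computation of representative families with applications in parameterized and exact algorithms. \emph{Journal of the ACM}, 63(4), 2016.
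\bibitem{Hirahara} S.~Hirahara. NP-hardness of learning programs and partial MCSP. In \emph{FOCS}, 2022.
\bibitem{HLW} S.~Hoory, N.~Linial, and A.~Wigderson. Expander graphs and their applications. \emph{Bulletin of the AMS}, 43:439--561, 2006.
\bibitem{Kont} A.~Kontorovich. A homogenization principle for total variation. arXiv:2604.03882, 2026.
\bibitem{LD} J.~Li and A.~Deshpande. Maximizing expected utility for stochastic combinatorial optimization problems. In \emph{FOCS}, 2011.
\bibitem{LY} J.~Li and W.~Yuan. Stochastic combinatorial optimization via Poisson approximation. In \emph{STOC}, 2013.
\bibitem{MNPR} A.~Mehta, U.~Nadav, A.~Psomas, and A.~Rubinstein. Hitting the high notes: Subset selection for maximizing expected order statistics. In \emph{NeurIPS}, 2020.
\bibitem{SH} MIT Hardness Group, J.~Brunner, E.~D. Demaine, F.~Frei, T.~Gomez, M.~Hecher, J.~Li, and J.~Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.
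\bibitem{NWF} G.~L. Nemhauser, L.~A. Wolsey, and M.~L. Fisher. An analysis of approximations for maximizing submodular set functions I. \emph{Mathematical Programming}, 14:265--294, 1978.
\bibitem{ETHfalse} OpenAI. The Exponential Time Hypothesis is false. Preprint, \texttt{github.com/openai/math}, October 2026. Cited from~\cite{SH}.
\bibitem{PY} C.~H. Papadimitriou and M.~Yannakakis. Optimization, approximation, and complexity classes. \emph{Journal of Computer and System Sciences}, 43:425--440, 1991.
\bibitem{RU} T.~Richardson and R.~Urbanke. \emph{Modern Coding Theory}. Cambridge University Press, 2008.
\bibitem{SS} D.~Segev and S.~Singla. Efficient approximation schemes for stochastic probing and prophet problems. In \emph{EC}, 2021.
\bibitem{VZ} A.~Vedaldi and A.~Zisserman. Efficient additive kernels via explicit feature maps. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 34(3):480--492, 2012.
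\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:cover}}\label{app:cover}
\begin{proof}
Apply Lemma~\ref{lem:pcp}, and let $M'$ be the number of resulting clauses. We may assume that every clause is nonempty and every variable occurs. The universe has a \emph{tag} for each variable $x$, a tag for each clause $\chi$, and two elements $(x,\chi,0)$ and $(x,\chi,1)$ for each variable $x$ of $\chi$. Thus $m\le10M'$. Let $k$ be the number of tags. There are two kinds of sets:
\begin{itemize}
\item for each variable $x$ and bit $b$, the set $\{x\}\cup\{(x,\chi,b):\chi\ni x\}$;
\item for each clause $\chi$ and each assignment $\beta$ to its variables that satisfies it, the set $\{\chi\}\cup\{(x,\chi,1-\beta(x)):x\in\chi\}$.
\end{itemize}
Each set has exactly one tag and at most $r=\max\{b_0+1,4\}$ elements. Each tag lies in between one and seven sets, so $k\le n\le7m$. A satisfying assignment selects one set per tag, and these sets partition the universe.

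Now let the formula be unsatisfiable, and suppose that at most $k$ sets leave $p$ elements uncovered. At least $k-p$ tags are covered. Keep one set for each covered tag. This discards at most $p$ sets, so at most $(r+1)p$ elements are now uncovered. Assign each variable the bit of its retained set, or $0$ if it has none.

Suppose that the tag $\chi$ and all elements $(x,\chi,b)$ are covered, and let $\beta$ describe the retained set of $\chi$. Each element $(x,\chi,\beta(x))$ must be covered by the retained set of $x$. So our assignment agrees with $\beta$ and satisfies $\chi$. Every violated clause therefore has an uncovered element of its own, and $(r+1)p\ge\gamma_0M'$. Any positive rational $\gamma\le\gamma_0/(10(r+1))$ works.
\end{proof}

\section{Proof of Lemma~\ref{lem:swap}}\label{app:swap}
\begin{proof}
Let $J=L\setminus L^*$ and $J^*=L^*\setminus L$. We first fix $t$ and omit it from the notation. Put
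\[
p_a=1-g_a,\qquad y=\sum_{a\in J}p_a,\qquad y^*=\sum_{a\in J^*}p_a,\qquad \xi=\min\{1,\eta\sigma(1+|t|)\}.
\]
By \eqref{eq:pointwise}, $0\le p_a\le\xi$ for every light feature $a$. Since $(1-p)e^p\ge1-p^2$ on $[0,1]$,
\[
e^{-y^*}-g_{J^*}\le e^{-y^*}\sum_{a\in J^*}p_a^2\le\xi y^*e^{-y^*}\le\xi(1-e^{-y^*})\le\xi(1-g_{J^*}).
\]
Also $e^{-y^*}=e^{-y}e^{y-y^*}\ge g_Je^{y-y^*}\ge g_J(1+y-y^*)$. Together these give
\begin{equation}\label{eq:convex}
g_J-g_{J^*}\le g_J(y^*-y)+\xi(1-g_{J^*}).
\end{equation}
For a single swap, the identity $g_{J-a}=g_J+g_{J-a}p_a$ yields
\[
g_J-g_{J-a+\pi(a)}=g_{J-a}(p_{\pi(a)}-p_a)\ge g_J(p_{\pi(a)}-p_a)-\xi g_{J-a}p_a .
\]
For independent events with probabilities $p_a$, $a\in J$, the sum $\sum_{a\in J}g_{J-a}p_a$ is the probability that exactly one occurs. It is thus at most $1-g_J$. Summing over $a\in J$ and using \eqref{eq:convex}, we obtain
\[
g_J-g_{J^*}\le\sum_{a\in J}\bigl(g_J-g_{J-a+\pi(a)}\bigr)+\xi(2-g_J-g_{J^*}).
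\]
Multiply by $g_{H\cup(L\cap L^*)}\in[0,1]$ and integrate over $t$. By \eqref{eq:product}, this gives the inequality of the lemma with the error term $\int\xi(2-g_J-g_{J^*})\,d\mu$.

To bound this term, let $Y=\sigma(1+|t|)$ with $t\sim\mu$. The sets $J$ and $J^*$ are feasible, so \eqref{eq:pointwise} bounds both $1-g_J$ and $1-g_{J^*}$ by $\min\{1,Y\}$. The error is therefore at most $2\,\E q(Y)$, where $q(x)=\min\{1,\eta x\}\min\{1,x\}$.

For $v\ge2$ we have $\Pr[1+|t|>v]\le2/(\pi(v-1))\le2/v$, and the bound $2/v$ is trivial for $0<v<2$. Hence $\Pr[Y>x]\le2\sigma/x$, and
\[
\E q(Y)=\int_0^\infty q'(x)\Pr[Y>x]\,dx\le\int_0^14\eta\sigma\,dx+\int_1^{1/\eta}\frac{2\eta\sigma}x\,dx=2\eta\sigma\Bigl(2+\ln\frac1\eta\Bigr).
\]
For $\eps\le1/8$ we have $2+\ln(1/\eta)\le2\log(1/\eps)$. So the error is at most $8\eps\sigma$.
\end{proof}

\section{Proof of Lemma~\ref{lem:prune}}\label{app:prune}
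\begin{proof}
Put $\lambda=\sigma/K$ and $\tau=K^{-2}$. All sums run over $1\le j\le K^2$.

\emph{Discretization.} For a feasible set $A$, let $x_j(A)$ be the average of $f_A$ on the cell $[(j-1)\lambda,j\lambda)$. This is a nonincreasing sequence in $[0,1]$, and $\lambda\sum x_j(A)\le F(A)\le\sigma$. For $\beta\in[0,1]^{K^2}$, define
\[
G(A,\beta)=F(A)-\lambda\sum x_j(A)(1-\beta_j).
\]
Let $B$ be feasible and disjoint from $A$, and put $y_j=1-x_j(B)$. We claim that
\begin{equation}\label{eq:discrete}
|F(A\mid B)-G(A,y)|\le2\lambda,\qquad\lambda\sum x_j(A)y_j\le G(A,y).
\end{equation}
The second inequality follows from $\lambda\sum x_j(A)\le F(A)$. For the first, \eqref{eq:gain} gives $F(A\mid B)=F(A)-\int_0^\infty f_Af_B$. Replacing $f_B$ by its average on a cell changes the integral by at most $\lambda$ times the oscillation of $f_B$ on that cell. These oscillations sum to at most $1$. Beyond the last cell, that is, on $[K\sigma,\infty)$, Markov's inequality gives $f_B\le1/K$. That range contributes at most $F(A)/K\le\lambda$.

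\emph{Estimation.} Let $\Psi(s)=\int_s^\infty f_A=\E\max\{D_A,s\}-s$. Then $\lambda x_j(A)=\Psi((j-1)\lambda)-\Psi(j\lambda)$ and $F(A)=\Psi(0)$. For $s\ge1$ we have $\Psi(s)=0$. At the remaining cell endpoints, $\E\max\{D_A,s\}\le2K\sigma$. Thus \eqref{eq:probe} and Lemma~\ref{lem:fll}, with $\zeta=1/(4K^4)$, give $\Psi(s)$ within $\lambda\tau/2$.

We obtain estimates $\hat x_j(A)$ with error at most $\tau$. Clip them to $[0,1]$ and replace them by their prefix minima. They are now nonincreasing, and the error is still at most $\tau$, because $x(A)$ is nonincreasing. Substituting the estimates into $G$ gives a value $\hat G(A,\beta)$ with error at most $2\lambda$ for every $\beta$.

\emph{Selection.} Let $\Lambda$ consist of $0$ and the numbers $(1+\delta)^{-i}$, $i=0,1,\dots$, up to the first one that is at most $\tau$. Then $|\Lambda|=O(\delta^{-1}\log K)$. Rounding $v\in[0,1]$ down to $\Lambda$ gives a number $v'$ with $v'\le v\le(1+\delta)v'+\tau$. The \emph{signature} of $A$ is the sequence $\hat x(A)$ rounded down in this way.

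For each signature $\alpha$ that occurs in $\cA$ and each nondecreasing $\beta\in\Lambda^{K^2}$, put into $\cA'$ a set that maximizes $\hat G(\cdot,\beta)$ among the members of $\cA$ with signature $\alpha$. A sequence that is monotone in a given direction is determined by how often it takes each value. Hence
\[
|\cA'|\le\Xi:=(K^2+1)^{2|\Lambda|}=2^{O(\delta^{-1}\log^2K)},
\]
and the running time is as stated. Neither bound uses \eqref{eq:sigma}.

\emph{Error.} Given $A$ and $B$, let $\alpha$ be the signature of $A$, and let $\beta$ be $y$ rounded down. Let $A'$ be the set selected for $(\alpha,\beta)$. Then $G(A,\beta)-G(A',\beta)\le4\lambda$. Both $x_j(A)$ and $x_j(A')$ lie in $[\alpha_j-\tau,(1+\delta)\alpha_j+2\tau]$. Therefore
\[
|x_j(A)-x_j(A')|\le\delta x_j(A)+4\tau,\qquad0\le y_j-\beta_j\le\delta y_j+\tau .
\]
Using $K^2\tau=1$ and the second part of \eqref{eq:discrete}, we get
\begin{align*}
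G(A,y)-G(A',y)&=G(A,\beta)-G(A',\beta)+\lambda\sum\bigl(x_j(A)-x_j(A')\bigr)(y_j-\beta_j)\\
&\le4\lambda+\lambda\sum\bigl(\delta^2x_j(A)y_j+9\tau\bigr)\\
&\le\delta^2G(A,y)+13\lambda .
\end{align*}
The first part of \eqref{eq:discrete}, applied to $A$ and to $A'$, now gives $F(A'\mid B)\ge(1-\delta^2)F(A\mid B)-17\lambda$.
\end{proof}

\section{Proof of Proposition~\ref{prop:gap}}\label{app:lower}
We turn each set of Lemma~\ref{lem:cover} into a feature that rarely says anything about the label. The features are calibrated to have equal first-order effects. What remains is a variance, which is small for a partition and large when many elements are uncovered.

\begin{proof}
\emph{Construction.} Let $\kappa=\gamma/(80r^2)$, $w=\kappa/m$, and $d_e=e/(m+1)$ for $e\in[m+1]$. Feature $a\in[n]$ has a parameter $q_a\in[0,1]$, fixed below. Given the label $C$, the features are independent, and $X_a$ is generated as follows.
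\begin{itemize}
\item With probability $1-q_a$, it equals $C$.
\item For each $e\in S_a$, with probability $q_aw$, it is a pair $(e,b)$, where the bit $b$ equals $C$ with probability $(1+d_e)/2$.
\item With the remaining probability $q_a(1-w|S_a|)$, it is a blank symbol.
\end{itemize}
The vocabulary has at most $2r+3$ values. Put $v_a=\sum_{e\in S_a}u_{d_e}$ and $v_*=\sum_{e\in[m]}u_{d_e}$. The two symbols $(e,0)$ and $(e,1)$ contribute $q_aw(1-u_{d_e})$ to $\Phi_{P_1^a,P_0^a}$, so this transform equals $q_a(1-wv_a)$. Hence
\[
g_a=q_a^2\exp(-\ell_a),\qquad\ell_a=-2\ln(1-wv_a).
\]
We have $0\le wv_a\le2rw\le1/2$, and $x\le-\ln(1-x)\le x+x^2$ on $[0,1/2]$. Therefore
\begin{equation}\label{eq:ell}
0\le\ell_a-2wv_a\le8r^2w^2,\qquad0\le\ell_a\le8rw .
\end{equation}

\emph{Calibration.} Let $\nu$ be the probability measure $Z^{-1}\exp(-2wv_*)\,\mu$, where $Z$ is the normalizing constant. Since $0\le2wv_*\le4\kappa$, we have $\exp(-4\kappa)\le Z\le1$ and $d\nu/d\mu\ge1/2$. For now we allow real parameters and set
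\[
q_a^2=\exp(\E_\nu\ell_a-8rw)\le1 .
\]
By monotonicity it is enough to consider sets with $|A|=k$. For these, let $Y_A=\sum_{a\in A}\ell_a-2wv_*$. Then \eqref{eq:product} becomes
\[
1-F(A)=\Gamma\,\E_\nu\exp\bigl(-(Y_A-\E_\nu Y_A)\bigr),\qquad\Gamma=Z\exp(2w\E_\nu v_*-8rwk).
\]
The number $\Gamma$ does not depend on $A$, and $\Gamma\ge\exp(-12r\kappa)\ge1/4$. The function $Y_A$ takes values in $[-4\kappa,8r\kappa]$, so $|Y_A-\E_\nu Y_A|\le1$. For $|x|\le1$ we have $x^2/3\le\exp(-x)-1+x\le x^2$. It follows that
\begin{equation}\label{eq:variance}
\Gamma\bigl(1+\tfrac13\Var_\nu Y_A\bigr)\le1-F(A)\le\Gamma\bigl(1+\Var_\nu Y_A\bigr).
\end{equation}
For $e\in[m]$, let $c_e=|\{a\in A:e\in S_a\}|-1$, and put $W=\sum_{e\in[m]}c_eu_{d_e}$. By \eqref{eq:ell} and $k\le m$,
\begin{equation}\label{eq:remainder}
0\le Y_A-2wW\le8r^2\kappa w\le w\sqrt\gamma/10 .
\end{equation}

\textbf{Case 1: the formula is satisfiable.} If $A$ indexes a partition, then $W=0$ and $\Var_\nu Y_A\le\gamma w^2/100$. By \eqref{eq:variance},
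\[
\OPT\ge1-\Gamma(1+0.01\,\gamma w^2).
\]

\textbf{Case 2: the formula is unsatisfiable.} For every $A$ we have $\sum_{e\in[m]}c_e^2\ge\gamma m$. Put $c_{m+1}=-\E_\nu W$ and $T_j=\sum_{e=j}^{m+1}c_e$. Since $u_{d_{m+1}}=1$, Lemma~\ref{lem:kernel} gives
\[
\int(W-\E_\nu W)^2\,d\mu=\sum_{e,e'\in[m+1]}c_ec_{e'}\frac{\min\{e,e'\}}{m+1}=\frac1{m+1}\sum_{j=1}^{m+1}T_j^2 .
\]
For $e\in[m]$ we have $c_e^2=(T_e-T_{e+1})^2\le2T_e^2+2T_{e+1}^2$. So the integral is at least $\gamma m/(4(m+1))\ge\gamma/8$, and $\Var_\nu W\ge\gamma/16$. By \eqref{eq:remainder} and the triangle inequality for standard deviations,
\[
\sqrt{\Var_\nu Y_A}\ge\frac{w\sqrt\gamma}2-\frac{w\sqrt\gamma}{10}=0.4\,w\sqrt\gamma .
\]
By \eqref{eq:variance},
\[
\OPT\le1-\Gamma(1+0.05\,\gamma w^2).
\]

\emph{Rational parameters.} Let $\theta_0=1-\Gamma(1+0.03\,\gamma w^2)$ and $\Delta=\gamma w^2/400=\Theta(m^{-2})$. As $\Gamma\ge1/4$, we have $\OPT\ge\theta_0+2\Delta$ in Case 1 and $\OPT\le\theta_0-2\Delta$ in Case 2. Replace each $q_a$ by a rational in $[0,1]$ within $\Delta/(4k)$ of it. This changes each $g_a$ by at most $\Delta/(2k)$, and the value of each feasible set by at most $\Delta/2$. Any rational $\theta$ within $\Delta/2$ of $\theta_0$ then has the required property.

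It remains to compute these rationals. For this it suffices to know the $\mu$-integrals of $\exp(-2wv_*)$, $wv_*\exp(-2wv_*)$ and $\ell_a\exp(-2wv_*)$ to inverse polynomial accuracy in $m$. Since $|u_d'(t)|\le z/\cosh z\le1$, these functions are bounded and Lipschitz with absolute constants. The measure $\mu$ has mass at most $1/x$ outside $[-x,x]$. Riemann sums with polynomially many points, on an interval of polynomial length, therefore give the required accuracy in polynomial time.
\end{proof}

\end{document}
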